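# Infinite-Width Training Dynamics Determine the Depth and Activation Spectrum of Normalized Real and Complex MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neural networks are asymptotically equivalent if backpropagation trains them identically in the infinite-width limit. Tan et al. [2022] showed that a complex multi-layer perceptron (MLP) with a split activation is equivalent to a real one, and proposed dividing architectures into equivalence classes. In this paper, we carry out this classification for bias-free MLPs in the neural tangent kernel (NTK) regime. We first consider unit-norm inputs and one variance-preserving, locally Lipschitz activation with polynomially bounded derivative, shared by all layers. Two real MLPs are then equivalent exactly when they have the same depth and the same Hermite spectrum. The same holds for complex MLPs with complex output, up to one conjugation symmetry at even depth. We also determine exactly when a complex MLP with real output is equivalent to a real MLP. We then consider real MLPs on inputs of all norms. Under conditions on the variance map that common activations satisfy, the dynamics determine the activation itself up to signs. For polynomial activations of degree at least three, which may differ between layers, the NTK alone determines the depth and every activation up to signs and rescaling.

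## 1 Introduction

Infinite-width limits replace a neural network by a pair of kernels. One is the covariance of the network at initialization. The other is the NTK, which drives training [Jacot et al., 2018, Lee et al., 2019]. Several results suggest that this limit forgets much of the architecture. On the sphere, deep and shallow ReLU networks have essentially the same function space [Bietti and Bach, 2021, Chen and Xu, 2021]. More strikingly, either kernel of any deep real MLP can be reproduced there by a single hidden layer with a suitable activation [Simon et al., 2022].

Tan et al. [2022] found a further coincidence. Under real-valued backpropagation, a wide complex MLP with a split activation trains exactly like a real MLP. They named this relation asymptotic equivalence, and closed by suggesting that it might be used to sort architectures into classes.

This leads to an inverse problem. Which networks share their training dynamics? Can a change of activation compensate for a change of depth, or of number field? An answer must rule out every accidental identity between deeply nested Gaussian expectations, including identities between networks of different depths.

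In this paper, we show that the two kernels together are rigid, although each is flexible. The covariance is an iterate of a one-layer map. The NTK supplies the derivative of this iterate with respect to a gain inserted in every layer. Since a map commutes with its iterates, we obtain a first-order differential equation for the unknown layer.

**Our contributions.** All results concern bias-free MLPs in the NTK parametrization whose activations satisfy Assumption 1 below.

- First, for a shared variance-preserving activation, we give explicit formulas that recover the depth and the real-axis layer map from the two kernels on the sphere (Theorem 5).
- Second, in the same setting, we find all equivalence classes of real MLPs and of complex MLPs with complex output (Theorem 6). We also find all equivalences between real MLPs and complex MLPs with real output (Theorem 7). The depths are not assumed equal.
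- Finally, for real MLPs on inputs of all norms, we identify the activation itself. We do this for shared activations whose variance maps are increasing and satisfy a fixed-point condition (Theorem 8). We also do it, from the NTK alone, for layer-dependent polynomial activations of degree at least three (Theorem 9).

**Organization.** Section 2 fixes the setting. Section 3 introduces the layer map and reconstructs it on the real axis. Section 4 gives the classification, and Section 5 gives examples. Related work and remaining questions follow. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Real and complex multi-layer perceptrons

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $d\ge2$, and write $\langle z,z'\rangle=\sum_jz_j\overline{z_j'}$. An MLP with $L\ge1$ hidden layers of width $n$ computes, on input $z\in\mathbb F^d$,
$$u_1=W_1z,\qquad u_{l+1}=n^{-1/2}\,W_{l+1}\,\phi(u_l)\quad(1\le l\le L),\qquad u_{L+1}\in\mathbb F .$$
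We call $L$ the depth. Real weights are independent standard Gaussians. Complex weights are $(A+iB)/\sqrt2$ with $A,B$ independent standard Gaussians, and backpropagation updates $A$ and $B$ as real parameters. A gain on $W_2,\dots,W_{L+1}$ is absorbed into $\phi$. Unless stated otherwise, all layers share one activation.

A real MLP outputs $u_{L+1}$. A complex MLP has either the *complex output* $\sqrt2\,u_{L+1}\in\mathbb C\cong\mathbb R^2$ or the *real output* $\sqrt2\,\Re u_{L+1}$. When a real MLP is compared with a complex one, it reads $z\in\mathbb C^d$ as a vector in $\mathbb R^{2d}$.

**Assumption 1** *Each activation is nonconstant and locally Lipschitz, and its real derivative is polynomially bounded.*

This assumption is in force throughout. Let $Z$ be a standard Gaussian in $\mathbb F$, with $\mathbb E|Z|^2=1$. The *variance map* of $\phi$ is
$$V(q)=\mathbb E\,|\phi(\sqrt q\,Z)|^2 .$$
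It is positive and real-analytic on $(0,\infty)$. We call the MLP *normalized* if $V(1)=1$. Every activation is normalized by exactly one positive gain.

### 2.2 Neural tangent kernel and asymptotic equivalence

The infinite-width limit is given by the Tensor Program theorems [Yang, 2020, Yang and Littwin, 2021]; for complex networks see Tan et al. [2022, Theorem 3 and Corollary 4]. The output $f_0$ at initialization becomes a centered Gaussian process with covariance $\Sigma$. A gradient step on an input $z_t$ with loss $\mathcal L_t$ becomes
$$f_{t+1}(z)=f_t(z)-\Theta(z,z_t)\,\nabla\mathcal L_t\big(f_t(z_t)\big),$$
where $\Theta$ is the deterministic limiting NTK.

For complex output, the values of $\Sigma$ and $\Theta$ are real $2\times2$ matrices of multiplication by complex numbers, and we identify them with these numbers. For real output, the kernels are the real parts of these numbers.

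**Definition 2 (Asymptotic equivalence)** *Two networks are equivalent on a set $\mathcal X$ of inputs if their limiting processes $(f_t(z))_{t\ge0,\,z\in\mathcal X}$ have the same law for all training inputs in $\mathcal X$ and all losses.*

This is Definition 6 of Tan et al. [2022], with the trajectory understood to include its starting point. The law of $f_0$ determines $\Sigma$, and one step with a linear loss determines $\Theta$. Equivalence therefore means that both kernels agree on $\mathcal X\times\mathcal X$.

## 3 The layer map

### 3.1 Activation spectrum

Let $h_k$ be the orthonormal Hermite polynomials on $\mathbb R$. Let $h_{jk}$ be their complex counterparts [Itô, 1952]; the leading term of $h_{jk}$ is proportional to $u^j\bar u^k$.

**Definition 3 (Spectrum and layer map)** *For a normalized activation, the spectrum $p$ and the layer map $T$ are*
$$p_k=\big(\mathbb E\,\phi(Z)h_k(Z)\big)^2,\qquad T(\rho)=\sum_kp_k\rho^k\qquad(\mathbb F=\mathbb R),$$
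$$p_{jk}=\big|\mathbb E\,\phi(Z)\overline{h_{jk}(Z)}\big|^2,\qquad T(\rho)=\sum_{j,k}p_{jk}\,\rho^j\bar\rho^{\,k}\qquad(\mathbb F=\mathbb C).$$
*The restriction of $T$ to the real axis is denoted by $g$. For any activation and any $q>0$, we write $T_q$ and $g_q$ for the maps of $\phi(\sqrt q\,\cdot)/\sqrt{V(q)}$.*

The spectrum is a probability distribution, and Assumption 1 gives it a finite, positive mean degree. Hence $g$ maps $(0,1)$ into itself, $g(1)=1$, and $g'$ is positive and continuous on $(0,1]$. The map $T$ is real-analytic for $|\rho|<1$, commutes with conjugation, and satisfies $|T(\rho)|\le g(|\rho|)$.**Lemma 4** *Let $|z|^2=|z'|^2=q>0$ and $\rho=\langle z,z'\rangle/q$, with $|\rho|<1$. For small real $\varepsilon$, define*
$$q_0=q,\qquad q_l=V(q_{l-1}),\qquad \rho_0^\varepsilon=\rho,\qquad \rho_l^\varepsilon=(1+\varepsilon)\,T_{q_{l-1}}(\rho_{l-1}^\varepsilon).\tag{1}$$
*Let $\rho_l$ and $\dot\rho_l$ be the value and the $\varepsilon$-derivative of $\rho_l^\varepsilon$ at $\varepsilon=0$. For a real MLP, or a complex MLP with complex output,*
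$$\Sigma=q_L\,\rho_L,\qquad \Theta=q_L\big(\dot\rho_L+D\rho_L[\rho]\big),\tag{2}$$
*where $D\rho_L[\rho]$ is the derivative of the map $\rho\mapsto\rho_L$ in the direction $\rho$.*

For normalized networks on the unit sphere, the two kernels thus carry the same information as $\rho_L^\varepsilon$ up to $O(\varepsilon^2)$.

### 3.2 Reconstruction from the training dynamics

**Theorem 5** *Consider a normalized MLP over either field, with either type of output. Write $\Sigma(s)$ and $\Theta(s)$ for its kernels at unit vectors with real inner product $s$. The depth is the unique positive integer $L$ such that*
$$\Theta(1)=\sum_{l=0}^L\Sigma'(1)^{\,l/L}.\tag{3}$$
*For $0<s\le1$, the value $g(s)$ is the unique number in $(0,1]$ such that*
$$\int_{g(s)}^1\frac{\Sigma'(r)}{\Theta(r)-\Sigma(r)}\,dr=\int_s^1\frac{\Sigma'(r)}{\Theta(r)-r\,\Sigma'(r)}\,dr .\tag{4}$$

Lemma 4 and Theorem 5 are proved in Appendices A and B. Note that Eq. (4) extracts one layer from the whole network without using the depth.

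## 4 Equivalence classes of multi-layer perceptrons

Tildes denote the quantities of a second network.

### 4.1 Inputs on the sphere

The following theorem is the main classification.

**Theorem 6** *Consider two normalized MLPs of depths $L$ and $\tilde L$.*

1. *If both are real, they are equivalent on the unit sphere if and only if $L=\tilde L$ and $p=\tilde p$.*
2. *If both are complex with complex output, they are equivalent on the unit sphere if and only if $L=\tilde L$ and one of the following holds:*
   - *$\tilde p_{jk}=p_{jk}$ for all $j,k$;*
   - *$L$ is even and $\tilde p_{jk}=p_{kj}$ for all $j,k$.*

Apart from the conjugation at even depth, the dynamics on the sphere therefore lose exactly the signs, or phases, of the Hermite coefficients of the activation.

The real case follows from Theorem 5. The complex case is harder, because Eq. (4) says nothing off the real axis, and differences created in one layer could cancel in later layers. We show in Appendix C that such a cancellation forces the leading difference to change sign. A residue computation based on the NTK shows that it cannot do so.

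The same argument settles the comparison between the two fields.

**Theorem 7** *A normalized complex MLP with real output, depth $L$ and spectrum $(p_{jk})$ is equivalent on the unit sphere to a normalized real MLP with depth $\tilde L$ and spectrum $(\tilde p_k)$ if and only if $L=\tilde L$ and*
$$\frac{p_{jk}+p_{kj}}2=2^{-(j+k)}\binom{j+k}{j}\,\tilde p_{j+k}\qquad\text{for all }j,k\ge0 .\tag{5}$$

Eq. (5) says precisely that $\Re T(\rho)=\tilde g(\Re\rho)$.

### 4.2 Inputs of all norms

Inputs of different norms probe the activation at different scales. For real networks, this restores the missing signs. Normalization is not assumed in this subsection.

**Theorem 8** *Consider two real MLPs whose variance maps have positive derivative on $(0,\infty)$. Suppose that one of the following holds.*

***Condition 1*** *One of the two variance maps has a fixed point in $(0,\infty)$.*

***Condition 2*** *Each activation vanishes at $0$, is smooth on $[-\eta,0]$ and on $[0,\eta]$ for some $\eta>0$, and has a nonzero one-sided derivative at $0$.*

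*Then the networks are equivalent on $\mathbb R^d$ if and only if $L=\tilde L$ and $\tilde\phi(x)=\pm\phi(\pm x)$ for some choice of the two signs.*

**Discussion about the conditions.** We have
$$V'(q)=\frac1{2q}\operatorname{Cov}\big(Z^2,\phi(\sqrt qZ)^2\big).$$
This is positive whenever $\phi(x)^2+\phi(-x)^2$ is nondecreasing and nonconstant for $x>0$. That holds for ReLU, leaky ReLU, ELU, GELU, SiLU, tanh and the sigmoid. At every gain, the first six satisfy Condition 2 and the sigmoid satisfies Condition 1. Theorem 8 therefore applies to every pair from this list, at all gains and depths.

For polynomial activations we can drop both the sharing of activations and the use of $\Sigma$.

**Theorem 9** *Consider two real MLPs whose hidden layers use polynomial activations $\phi_1,\dots,\phi_L$ and $\tilde\phi_1,\dots,\tilde\phi_{\tilde L}$, all of degree at least three. Their NTKs agree on $\mathbb R^d\times\mathbb R^d$ if and only if $L=\tilde L$ and*
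$$\tilde\phi_l(\alpha_{l-1}x)=\pm\,\alpha_l\,\phi_l(\pm x)\qquad(1\le l\le L)\tag{6}$$
*for some choice of signs and some positive numbers $\alpha_l$ with $\alpha_0=\alpha_L=1$.*

Networks related by Eq. (6) compute the same function at every finite width, after sign changes of their weight matrices. Within this class, passing to the NTK therefore creates no new equivalence. Theorems 8 and 9 are proved in Appendices D and E.

## 5 Examples

**Split activations.** Let $\psi$ be a normalized real activation, and set
$$\phi(u)=\frac{\psi(\sqrt2\,\Re u)+i\,\psi(\sqrt2\,\Im u)}{\sqrt2}.$$
Two standard complex Gaussians with correlation $\rho$ have real parts with correlation $\Re\rho$, and likewise imaginary parts. Hence $\Re T_\phi(\rho)=T_\psi(\Re\rho)$, and Eq. (5) holds. On the sphere, this recovers the split case of Tan et al. [2022, Theorem 7].

**Activations with no real counterpart.** The polynomial $h_{jk}$ has angular frequency $j-k$. Suppose $\phi$ has finitely many angular frequencies and is not a polynomial in $u,\bar u$. Then its spectrum has mass in arbitrarily large total degrees $m$, while $p_{m0}=p_{0m}=0$ for large $m$. This contradicts Eq. (5).

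Examples are modReLU, $(|u|-b)_+\,u/|u|$ with $b>0$, and the cardioid, $\tfrac12(1+\cos\arg u)\,u$. A normalized network with either activation is not equivalent to any normalized real MLP, whatever the two depths and the real activation.

**The covariance alone does not determine depth.** Two layers of $h_2$ and one layer of $h_4$ both give $\Sigma(s)=s^4$. Their NTKs are $7s^4$ and $5s^4$.

**On the sphere, the activation must be shared.** The two-layer network with activations $(h_3,h_{12})$ and the three-layer network with activations $(h_4,h_3,h_3)$ both have
$$\Sigma(s)=s^{36},\qquad\Theta(s)=49\,s^{36}.$$
So Theorem 6 fails for layer-dependent activations. By Theorem 9, the NTKs of these two networks differ once the input norms vary.

## 6 Related work

The real layer map is the dual activation of Daniely et al. [2016]. Its iteration, together with the variance map, underlies the study of signal propagation [Poole et al., 2016]. Liang and Tran-Bach [2022] interpret its iterates as generating functions of a branching process. For complex networks, Tan et al. [2022] derive the NTK and give conditions on the activation for equivalence with a corresponding real network of the same depth. Kanazawa [2026] studies Gaussian equivalence for complex random features.

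The closest work on the inverse problem is Simon et al. [2022]. They realize any positive semidefinite dot-product kernel on the sphere as the covariance, or as the NTK, of one hidden layer. Theorem 5 shows that a normalized shallow network never matches both kernels of a deeper normalized network with a shared activation. Theorem 9 shows that, for polynomial activations of degree at least three, even a match of NTKs cannot extend to all inputs.

At finite width, identifiability means recovering the weights from the computed function when the activation is known [Fefferman, 1994, Shahverdi et al., 2025]. Here the weights have been averaged out, and the activation is the unknown.

Our proofs borrow three classical ideas. The first is that an iterative root commutes with the given map [Kuczma et al., 1990]. The second is Kopell's lemma on commuting diffeomorphisms [Kopell, 1970]. The third is that the inner factor of a composite polynomial can be read from its highest coefficients [Kozen and Landau, 1989].

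## 7 Conclusion

In this paper, we classified normalized bias-free MLPs with a shared activation up to asymptotic equivalence on the sphere. The classification covers real networks and complex networks with complex output, and we found all equivalences between real networks and complex networks with real output. For real networks on all inputs, under the hypotheses of Theorem 8 or 9, only signs and rescalings remain undetermined.

Several cases remain open. For two normalized complex MLPs that both have real output, we determine the depth and $g$, but not the full equivalence class. We do not classify complex MLPs off the sphere, or networks with layer-dependent non-polynomial activations. Biases, residual connections and discontinuous activations such as zReLU are also outside our results.

## A Proof of Lemma 4: the kernel recursions

For a real MLP, the limits are $\Sigma=\Sigma^L$ and $\Theta=\Theta^L$, where $\Sigma^0=\Theta^0=\langle z,z'\rangle$ and
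$$\Sigma^l=\mathbb E\,\phi(u)\phi(u'),\qquad \Theta^l=\Sigma^l+\mathbb E[\phi'(u)\phi'(u')]\,\Theta^{l-1}.\tag{7}$$
Here $(u,u')$ is a centered Gaussian pair whose covariance is given by $\Sigma^{l-1}$ on $\{z,z'\}$ [Jacot et al., 2018, Yang, 2020]. The same recursion holds with a different activation in each layer.

For a complex MLP, the pair $(u,u')$ is circular Gaussian and $\Sigma^l=\mathbb E\,\phi(u)\overline{\phi(u')}$. The output weights are centered and independent of all other weights. So the limiting NTK may be computed with the weights in the derivative pass replaced by independent copies [Yang, 2020; Tan et al., 2022, Theorem 5].

Consider the derivatives $\delta,\delta'$ of one coordinate of $u_{l+1}$ at the inputs $z,z'$. Summed over the real parameters of $W_{l+1}$, they give
$$\sum\delta\,\overline{\delta'}\to\Sigma^l,\qquad\sum\delta\,\delta'=0 .$$
An activation sends a perturbation $\delta$ to $\partial\phi\cdot\delta+\bar\partial\phi\cdot\bar\delta$, where $\partial,\bar\partial$ are the Wirtinger derivatives. The next circular weight matrix preserves the Hermitian covariance and removes the bilinear one. Hence
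$$\Theta^l=\Sigma^l+\mathbb E\big[\partial\phi(u)\,\overline{\partial\phi(u')}\big]\,\Theta^{l-1}+\mathbb E\big[\bar\partial\phi(u)\,\overline{\bar\partial\phi(u')}\big]\,\overline{\Theta^{l-1}} .\tag{8}$$
The vanishing of the bilinear covariances also gives the description of the two output types in Section 2.2.

For standard complex Gaussians with correlation $\rho$,
$$\mathbb E\,h_{jk}(u)\,\overline{h_{j'k'}(u')}=\mathbf 1_{\{j=j',\,k=k'\}}\,\rho^j\bar\rho^{\,k}.$$
Moreover, $\partial h_{jk}=\sqrt j\,h_{j-1,k}$ and $\bar\partial h_{jk}=\sqrt k\,h_{j,k-1}$. For a normalized activation, it follows that $\mathbb E\,\phi(u)\overline{\phi(u')}=T(\rho)$, and that the two expectations in Eq. (8) are $\partial T(\rho)$ and $\bar\partial T(\rho)$. The real case is the same with one index.

After rescaling by the variances, Eqs. (7) and (8) both become
$$\Sigma^l=q_l\rho_l,\qquad \frac{\Theta^l}{q_l}=\rho_l+DT_{q_{l-1}}(\rho_{l-1})\Big[\frac{\Theta^{l-1}}{q_{l-1}}\Big],\qquad \frac{\Theta^0}{q_0}=\rho .$$
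By Eq. (1), the quantity $\dot\rho_l+D\rho_l[\rho]$ satisfies the same recursion as $\Theta^l/q_l$, with the same initial value. This proves Eq. (2). ∎

## B Proof of Theorem 5: reconstruction on the real axis

We first allow any $q>0$ and do not assume normalization, because Appendix D uses the same computation.

Let $\rho=s\in(0,1)$. Write $s_l=\rho_l$ and $s_l'=\partial s_l/\partial s>0$. Differentiating Eq. (1) gives $\dot s_l=s_l+g'_{q_{l-1}}(s_{l-1})\,\dot s_{l-1}$. Dividing by $s_l'$ and using Eq. (2), we obtain
$$\frac{\dot s_l}{s_l'}=\sum_{j=1}^l\frac{s_j}{s_j'},\qquad\qquad \frac{\Theta}{\Sigma'}=\sum_{l=0}^L\frac{s_l}{s_l'} .\tag{9}$$
The second identity extends to $s=1$ by continuity. Define
$$X_q(s)=\frac{\Theta-\Sigma}{\Sigma'}=\sum_{l=0}^{L-1}\frac{s_l}{s_l'},\qquad Y_q(s)=\frac{\Theta-s\Sigma'}{\Sigma'}=\sum_{l=1}^{L}\frac{s_l}{s_l'} .$$
Both functions are determined by the kernels, and both are positive and continuous on $(0,1]$.

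Starting the recursion at $(V(q),g_q(s))$ shifts every index by one. The chain rule therefore gives
$$X_{V(q)}\big(g_q(s)\big)=g_q'(s)\,Y_q(s).$$
Since $g_q(1)=1$, integration yields
$$\int_{g_q(s)}^1\frac{dr}{X_{V(q)}(r)}=\int_s^1\frac{dr}{Y_q(r)} .\tag{10}$$
The left side is strictly monotone in its lower limit, so Eq. (10) determines $g_q(s)$. Taking $q=V(q)=1$ gives Eq. (4).

Now let $q$ be any fixed point of $V$, and put $\chi=g_q'(1)>0$. At $s=1$, Eq. (9) gives
$$\frac{\Sigma'}{\Sigma}=\chi^L,\qquad\frac\Theta\Sigma=\sum_{l=0}^L\chi^l .$$
For $q=1$ this is Eq. (3). For fixed $M>0$, the sum $\sum_{l=0}^LM^{l/L}$ equals $L+1$ if $M=1$, and otherwise equals
$$M+\frac{M-1}{M^{1/L}-1}.$$
In both cases it is strictly increasing in $L$. Thus the kernels at a fixed point of $V$ determine $L$. ∎

## C Proof of Theorems 6 and 7: leaving the real axis

In this appendix $q_l=1$ for all $l$, and $\rho=s+it$ with $s\in(0,1)$ and $t$ small. We write $s_l^\varepsilon$ for the iterates (1) started at $s$. Everything is analytic in $(s,t,\varepsilon)$. So an identity that holds up to $O(\varepsilon^2)$ may be expanded in $t$, and may be evaluated at a starting point that depends on $\varepsilon$. Identities with denominators are understood away from the isolated zeros of those denominators.

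If $T$ commutes with conjugation, then $\Re T$ is even in $t$ and $\Im T$ is odd in $t$. We write
$$\Im T(s+it)=b(s)\,t^k+O(t^{k+2}),\qquad b\not\equiv0,\quad k\text{ odd},$$
and set $k=\infty$ if $\Im T\equiv0$.

### C.1 Differences between layers cannot cancel

**Lemma C.10** *Let $T$ and $\tilde T$ be real-analytic near $(0,1)\subset\mathbb C$ and commute with conjugation. Suppose they have the same restriction $g:(0,1)\to(0,1)$, with $g'>0$. Suppose that*
$$T(s+it)-\tilde T(s+it)=\omega\,\Delta(s)\,t^N+O(t^{N+1}),\qquad \Delta\not\equiv0,\quad N\ge2,$$
*where $\omega=1$ for even $N$ and $\omega=i$ for odd $N$. If $N$ is odd, suppose also that $N>k$. Then $\Re\big(\bar\omega(\rho_L^\varepsilon-\tilde\rho_L^\varepsilon)\big)$ is not identically $O(\varepsilon^2)$.*

**Proof** Suppose that it is.

**Case 1: $N$ is even, or $k=1$.** Let $\beta(s)=\partial_t\Im T(s+it)|_{t=0}$. On the real axis, both maps have derivative $\operatorname{diag}(g',\beta)$. Put $m=g'$ for even $N$ and $m=\beta$ for odd $N$. In both cases $m\not\equiv0$.

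The imaginary parts of $\rho_l^\varepsilon$ and $\tilde\rho_l^\varepsilon$ both equal $B_lt+O(t^2)$, where
$$B_l=\prod_{j<l}(1+\varepsilon)\,\beta(s_j^\varepsilon).$$
By induction, $\rho_l^\varepsilon-\tilde\rho_l^\varepsilon=\omega E_lt^N+O(t^{N+1})$, where $E_0=0$ and
$$E_{l+1}=(1+\varepsilon)\big[m(s_l^\varepsilon)\,E_l+B_l^N\,\Delta(s_l^\varepsilon)\big].$$

Put $u=\Delta/m$ and $w=\beta^N/m$. Then $u$ is a nonzero meromorphic function on $(0,1)$. The function $w$ is analytic and nonnegative there, since it equals $\beta^N/g'$ for even $N$ and $\beta^{N-1}$ for odd $N$. Solving the recursion, we find that $E_L=O(\varepsilon^2)$ means
$$\sum_{l=0}^{L-1}P_l\,u(s_l^\varepsilon)=O(\varepsilon^2),\qquad P_l=(1+\varepsilon)^{(N-1)l}\prod_{j<l}w(s_j^\varepsilon).\tag{11}$$
If $w\equiv0$, this says $u\equiv0$, a contradiction. So assume $w\not\equiv0$.

Apply Eq. (11) at the starting point $s_1^\varepsilon$, multiply by $P_1$, and subtract the result from Eq. (11). The sum telescopes to
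$$u(s)=P_L\,u(s_L^\varepsilon)+O(\varepsilon^2).\tag{12}$$
The logarithmic $\varepsilon$-derivative of Eq. (12) at $\varepsilon=0$ is
$$(N-1)L+\sum_{l<L}\dot s_l\,\frac{w'(s_l)}{w(s_l)}+\dot s_L\,\frac{u'(s_L)}{u(s_L)}=0 .\tag{13}$$

Fix any $s\in(0,1)$. Let $\nu_l\ge0$ be the order of vanishing of $w$ at $s_l$. Let $\mu_0$ and $\mu_L$ be the orders of $u$ at $s$ and at $s_L$, counted negative at poles. Put $y_l=\dot s_l/s_l'$. By the first identity in Eq. (9),
$$0=y_0<y_1<\dots<y_L .$$
Each map $s\mapsto s_l$ is a local analytic diffeomorphism. Comparing orders in Eq. (12) at $\varepsilon=0$, and taking the residue of Eq. (13) at $s$, gives
$$\mu_0=\mu_L+\sum_{l<L}\nu_l,\qquad\qquad y_L\,\mu_L+\sum_{l<L}y_l\,\nu_l=0 .$$
Therefore
$$\mu_L\le0,\qquad\qquad\mu_0=\sum_{l<L}\Big(1-\frac{y_l}{y_L}\Big)\nu_l\ge0 .$$

Since $s$ was arbitrary, $u$ has no pole in $(0,1)$ and no zero in the interval $I=g^{\circ L}((0,1))$. So $u$ has a constant strict sign on $I$.

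Now $g(I)\subset I$. For $s\in I$ and $\varepsilon=0$, the first term of Eq. (11) has this sign, and every other term has this sign or vanishes. The sum is therefore nonzero, a contradiction.

**Case 2: $N$ is odd and $3\le k<N$.** Set $\varepsilon=0$. Choose $s$ such that $\Delta(s)\ne0$ and $b(s_l)\neq0$ for all $l<L$. Write $\Im T=t^kH$ and $\Im\tilde T=t^k\tilde H$. Then $H=\tilde H=b$ on the real axis, and
$$H-\tilde H=\Delta\,t^{N-k}+o(t^{N-k}).$$

Let $t_l=\Im\rho_l$ and $\tilde t_l=\Im\tilde\rho_l$. The first layer gives
$$\frac{t_1}{\tilde t_1}=1+\frac{\Delta(s)}{b(s)}\,t^{N-k}+o(t^{N-k}).$$
For $l\ge1$, we have $\rho_l-\tilde\rho_l=O(t^N)$ and $\tilde t_l=O(t^3)$. Hence
$$\frac{t_{l+1}}{\tilde t_{l+1}}=\Big(\frac{t_l}{\tilde t_l}\Big)^k\,\frac{H(\rho_l)}{\tilde H(\tilde\rho_l)}=\Big(\frac{t_l}{\tilde t_l}\Big)^k\big(1+o(t^{N-k})\big).$$
It follows that
$$\frac{t_L}{\tilde t_L}=1+k^{L-1}\,\frac{\Delta(s)}{b(s)}\,t^{N-k}+o(t^{N-k}).$$
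This contradicts $t_L=\tilde t_L$. ∎

### C.2 Proof of Theorem 6

**Sufficiency.** Equal depths and spectra give equal kernels by Lemma 4. Transposing the spectrum replaces $T$ by $\overline T$. Conjugation commutes with $(1+\varepsilon)T$, so this replacement leaves $\rho_L^\varepsilon$ unchanged when $L$ is even.

**Necessity on the real axis.** Theorem 5 gives $L=\tilde L$ and $g=\tilde g$. This proves part 1. In the complex case, Lemma 4 also gives
$$\rho_L^\varepsilon=\tilde\rho_L^\varepsilon+O(\varepsilon^2).\tag{14}$$

**The leading imaginary coefficient.** If $k<\infty$, then $\Im\rho_L^\varepsilon$ has leading term
$$t^{k^L}\prod_{l<L}\big((1+\varepsilon)\,b(s_l^\varepsilon)\big)^{k^{L-1-l}},$$
which is not identically zero. If $k=\infty$, then $\Im\rho_L^\varepsilon\equiv0$. Thus Eq. (14) gives $\tilde k=k$.

Suppose $k<\infty$, and let $c=\tilde b/b$. Then
$$\prod_{l<L}c(s_l^\varepsilon)^{k^{L-1-l}}=1+O(\varepsilon^2).\tag{15}$$
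Raise Eq. (15) to the power $k$, and divide by Eq. (15) applied at the starting point $s_1^\varepsilon$. This gives
$$c(s_L^\varepsilon)=c(s)^{k^L}+O(\varepsilon^2).$$
Differentiating in $\varepsilon$ gives $c'(s_L)\,\dot s_L=0$. Since $\dot s_L>0$, the meromorphic function $c$ is a real constant.

By Eq. (15), $c^{1+k+\dots+k^{L-1}}=1$. The exponent has the parity of $L$, because $k$ is odd. So either $c=1$, or $c=-1$ and $L$ is even. In the second case we replace $\tilde T$ by its conjugate, which transposes $\tilde p$ and preserves Eq. (14). We may therefore assume $\tilde b=b$.

**All remaining coefficients.** The expansions of $T$ and $\tilde T$ in $t$ now agree at order zero and at all odd orders up to $k$. If they differed at some order, the first such order $N$ would satisfy the hypotheses of Lemma C.10, contradicting Eq. (14). Hence $T=\tilde T$ near $(0,1)$, and by analyticity on the whole disc. Comparing coefficients of $\rho^j\bar\rho^{\,k}$ completes the proof. ∎

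### C.3 Proof of Theorem 7

The real MLP sees the inner product $\Re\rho=s$. By Lemma 4, the two networks are equivalent exactly when
$$\Re\rho_L^\varepsilon=\tilde s_{\tilde L}^{\,\varepsilon}+O(\varepsilon^2).\tag{16}$$
The binomial expansion of $\tilde g\big((\rho+\bar\rho)/2\big)$ shows that Eq. (5) is equivalent to $\Re T(\rho)=\tilde g(\Re\rho)$. If this holds and $L=\tilde L$, then Eq. (16) follows by induction on the layers.

Conversely, assume equivalence. Theorem 5 gives $L=\tilde L$ and $g=\tilde g$. Define
$$T^\flat(\rho)=g(\Re\rho)+i\,\Im T(\rho).$$
The iterates of $(1+\varepsilon)T^\flat$ have real parts $\tilde s_l^{\,\varepsilon}$. If $T\ne T^\flat$, the two maps first differ at an even order $N\ge2$ in $t$. Lemma C.10 then contradicts Eq. (16). Hence $T=T^\flat$, which is Eq. (5). ∎

## D Proof of Theorem 8: identifying the activation

The sign changes leave Eq. (7) unchanged, which proves sufficiency. Suppose now that the networks are equivalent. The values $\Sigma(z,z)$ give
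$$V^{\circ L}=\tilde V^{\circ\tilde L}.$$
We first show that $L=\tilde L$ and $V=\tilde V$.

**Under Condition 1.** An increasing map has the same fixed points as its iterates. So $V$ and $\tilde V$ share a fixed point $q_*>0$, and the last paragraph of Appendix B gives $L=\tilde L$. Taking positive $L$-th roots of the derivative of $V^{\circ L}$ at $q_*$ gives
$$V'(q_*)=\tilde V'(q_*)=:\lambda>0 .$$

Suppose $V-\tilde V=\gamma(q-q_*)^M+\cdots$ with $\gamma\ne0$ and $M\geq2$. Then the coefficient of $(q-q_*)^M$ in $V^{\circ L}-\tilde V^{\circ L}$ is
$$\gamma\sum_{l<L}\lambda^{L-1-l+lM}\ne0,$$
a contradiction. By analyticity, $V=\tilde V$.

**Under Condition 2.** We may assume that Condition 1 fails. Let $a_\pm$ be the one-sided derivatives of $\phi$ at $0$. As $q\to0$, both $V(q)/q$ and $\mathbb E\,\phi'(\sqrt qZ)^2$ tend to $(a_+^2+a_-^2)/2>0$. By Eq. (7),
$$\frac{\Theta(z,z)}{\Sigma(z,z)}\to L+1\qquad\text{as }z\to0 .$$
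Hence $L=\tilde L$.

Put $v(r)=\sqrt{V(r^2)}$. Using a smooth cutoff, write $\phi(x)^2=x^2\kappa(x)+R(x)$. Here $\kappa$ is compactly supported and smooth up to $0$ from each side, while $R$ vanishes near $0$ and is polynomially bounded. Then
$$\frac{V(r^2)}{r^2}=\mathbb E\big[Z^2\kappa(rZ)\big]+\frac1{\sqrt{2\pi}\,r^3}\int R(x)\,e^{-x^2/(2r^2)}\,dx .$$
The first term is smooth for $r\ge0$ and positive at $0$. The second is smooth for $r\geq0$ and vanishes at $0$ together with all its derivatives.

So $v$ and $\tilde v$ are germs at $0$ of smooth diffeomorphisms of $[0,\infty)$. They have the same $L$-th iterate $U$, and $U$ has no positive fixed point. We use the following result of Kopell [1970].

> Let $U$ and $h$ be commuting germs at $0$ of $C^2$ diffeomorphisms of $[0,\infty)$. If $0$ is an isolated fixed point of $U$ but not of $h$, then $h$ is the identity germ.

The germ $h=\tilde v^{-1}\circ v$ commutes with $U$. Suppose $0$ were an isolated fixed point of $h$. Then one of $v,\tilde v$ would be strictly smaller than the other for all small $r>0$. The same would hold for their $L$-th iterates, which is impossible. Hence $v=\tilde v$ near $0$, and $V=\tilde V$ by analyticity.

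**From the variance map to the activation.** The functions $X_q$, $Y_q$ and $V$ now agree for the two networks. Eq. (10) gives $g_q=\tilde g_q$ for every $q>0$. The constant and linear coefficients of $V(q)\,g_q$ are the squares of
$$\mathbb E\,\phi(\sqrt qZ)\qquad\text{and}\qquad\mathbb E\,Z\phi(\sqrt qZ).$$
These two functions are analytic in $q$, so each is determined up to one global sign.

Substitute $y=x^2$ in the Gaussian integrals. Up to known factors, the two functions become the Laplace transforms at $1/(2q)$ of $\phi_{\rm even}(\sqrt y)/\sqrt y$ and of $\phi_{\rm odd}(\sqrt y)$. Uniqueness of the Laplace transform gives
$$\tilde\phi=\pm\phi_{\rm even}\pm\phi_{\rm odd},$$
which is the claim. ∎

## E Proof of Theorem 9: the NTK alone

Sufficiency follows from Eq. (7). For necessity, we identify the first layer, remove it, and repeat.

**Polynomial form of the kernels.** Put $q=|z|^2$, $q'=|z'|^2$ and $c=\langle z,z'\rangle$. These triples fill a set with interior in $\mathbb R^3$, so equal NTKs are equal as polynomials. We regard all kernels as polynomials in $c$ with coefficients in $\mathbb R[q,q']$.

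Let $m=\deg\phi_1\ge3$. The Hermite expansion gives
$$\Sigma^1=\sum_{j=0}^m\frac{a_j(q)\,a_j(q')}{j!}\,c^j,\qquad a_j(q)=\mathbb E\,\phi_1^{(j)}(\sqrt qZ),\tag{17}$$
and $\mathbb E\,\phi_1'(u)\phi_1'(u')=\partial_c\Sigma^1$. Here $a_m\ne0$ and $a_{m-1}$ are constants, while $a_{m-2}(q)=\phi_1^{(m-2)}(0)+a_mq/2$. Let
$$P=c^m+P_1c^{m-1}+\dots+P_m$$
be the monic multiple of $\Sigma^1$. Then $P_1$ is constant, and the coefficient of $qq'$ in $P_2$ is $m(m-1)/4$.

Let $\Sigma^>$ and $\Theta^>$ be the kernels of the network with activations $\phi_2,\dots,\phi_L$. For $L=1$, both are the inner product. Let $V_1$ be the variance map of $\phi_1$. Evaluate the two kernels at $(V_1(q),V_1(q'),\Sigma^1)$, and write the results as $S(P)$ and $A(P)$. By Eq. (7),
$$\Theta=A(P)+S'(P)\,c\,\partial_cP .\tag{18}$$
The polynomials $A$ and $S$ have degree $e=\prod_{l\ge2}\deg\phi_l$ and positive constant leading coefficients. The degree of $\Theta$ is $D=me$.

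Let $\mu\in(0,1)$ be the share of the second term of Eq. (18) in the leading coefficient of $\Theta$. Up to terms of degree at most $D-m$, the monic multiple of $\Theta$ equals
$$P^{e-1}\Big[(1-\mu)P+\frac\mu m\,c\,\partial_cP\Big].$$
For $1\le j<m$, its coefficient of $c^{D-j}$ is therefore
$$\frac{D-\mu j}{m}\,P_j+R_j(P_1,\dots,P_{j-1}),\tag{19}$$
where the polynomial $R_j$ depends only on $D,m,\mu$, and $R_1=0$.

**The degree of the first activation.** Take $j=2$ in Eq. (19), and compare the coefficients of $qq'$ for the two networks:
$$(D-2\mu)(m-1)=(D-2\tilde\mu)(\tilde m-1).$$
Suppose $m<\tilde m$. Both numbers divide $D$, so $m\le D/2$. Then
$$\frac{m-1}{\tilde m-1}\le1-\frac1m\le1-\frac2D<\frac{D-2\tilde\mu}{D-2\mu},$$
a contradiction. By symmetry $m=\tilde m$, and then $\mu=\tilde\mu$.

Eq. (19) now gives $P_j=\tilde P_j$ successively for all $j<m$. Hence $\tilde P=P+\delta$ for some $\delta\in\mathbb R[q,q']$.

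**Separating the two terms.** Since $P_2\ne0$ and $m\ge3$, the polynomial $c\,\partial_cP-mP$ has degree between $1$ and $m-1$. Every nonzero polynomial in $P$ has degree divisible by $m$. So $1$ and $c\,\partial_cP$ are linearly independent over $\mathbb R[q,q'][P]$. Comparing Eq. (18) for the two networks gives
$$\tilde A(y+\delta)=A(y),\qquad\tilde S'(y+\delta)=S'(y).\tag{20}$$

**The shift vanishes.** If $e=1$, both networks have depth one. Then $A$ and $\tilde A$ are nonzero multiples of $y$, so $\delta=0$.

If $e>1$, both networks have depth at least two. Define $\sigma$ by writing the monic multiple of $S$ as $y^e+e\sigma y^{e-1}+\cdots$. Let $\mu_2>0$ be the leading coefficient of $S'$ divided by that of $A$. By Eq. (20), $\mu_2$ is the same for both networks.

Eq. (19) with $j=1$, applied to the network that starts with $\phi_2$, shows that the monic multiple of $A$ is
$$y^e+(e-\mu_2)\,\sigma\,y^{e-1}+\cdots .$$
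Comparing the second-highest coefficients in Eq. (20) gives
$$\sigma=\tilde\sigma+\delta,\qquad(e-\mu_2)\,\sigma=(e-\mu_2)\,\tilde\sigma+e\,\delta .$$
Hence $\mu_2\delta=0$, and again $\delta=0$.

**Removing the first layer.** We have shown that $\tilde\Sigma^1=\alpha_1^2\,\Sigma^1$ for a constant $\alpha_1>0$. The coefficients of $c^0$ and $c^1$ in Eq. (17) give $\tilde a_0=\pm\alpha_1a_0$ and $\tilde a_1=\pm\alpha_1a_1$. As in Appendix D, these two functions determine the even and odd parts of the activation. Thus
$$\tilde\phi_1(x)=\pm\alpha_1\,\phi_1(\pm x).$$

If $e=1$, the leading coefficient of $\Theta$ gives $\alpha_1=1$, and we are done.

Otherwise, replace $\tilde\phi_1$ by $\tilde\phi_1/\alpha_1$ and $\tilde\phi_2$ by $\tilde\phi_2(\alpha_1\,\cdot)$. This does not change the second network. By Eq. (20), the polynomials $\Theta^>$ and $\tilde\Theta^>$ now agree on the image of
$$(q,q',c)\mapsto\big(V_1(q),\,V_1(q'),\,\Sigma^1\big).$$
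The Jacobian determinant of this map is $V_1'(q)\,V_1'(q')\,\partial_c\Sigma^1$, a nonzero polynomial. So the image has interior, and $\Theta^>=\tilde\Theta^>$ identically. Induction on $L$ gives $L=\tilde L$ and Eq. (6). ∎
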